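# History-Independent Exact PPS Sampling with Optimal Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EB-PPS scheme of Hentschel, Haas and Tian draws at most $n$ items from a weighted stream, with inclusion probabilities exactly proportional to the weights, maximal expected sample size and minimal size variance. It takes $O(1)$ amortized and $\Theta(n)$ worst-case time per item, does not handle deletions, and yields a sample whose distribution depends on the arrival order. We give a scheme, HI-PPS, that has the same sampling guarantees under insertions, merges and up to $D$ deletions. Its sample distribution depends only on the current population and obeys the Chernoff bounds of independent sampling. HI-PPS stores at most $2n-1+D$ items, and we prove that this number is exactly optimal for every $n$ and $D$. Moreover, every exact scheme that stores $n+o(n^{1/3})$ items has two orderings of one dataset whose sample distributions are at total variation distance $1-o(1)$. With any fixed fraction of extra storage, HI-PPS processes each update in $O(1)$ worst-case time. We obtain the same time bound for EB-PPS without extra storage.

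## 1. Introduction

Large datasets are usually collected in pieces, scanned in an order that the analyst does not choose, and corrected afterwards. A sample of such a dataset should reflect its contents and not the way it was assembled. We study this requirement for sampling with *probability proportional to size* (PPS), in which each item's chance of selection is proportional to a given positive weight. Hentschel, Haas and Tian [1] showed that a one-pass algorithm, EB-PPS, can enforce this proportionality exactly while keeping the sample as large and as stable in size as a bound $n$ permits.

Their theorem fixes the probability of each item, but not the distribution of the sample. For example, take $n=3$, an item $a$ of weight 2, and items $b_1,\dots,b_4$ of weight 1. On the stream $a,b_1,b_2,b_3,b_4$, EB-PPS keeps $a$, one of $b_1,b_2$, and one of $b_3,b_4$, so $b_1$ and $b_2$ never appear together. On the stream $a,b_1,b_3,b_2,b_4$ they appear together with probability $1/4$. Furthermore, if $a$ is then withdrawn, a correct sample consists of three of the $b_i$, and only two remain in storage.

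The earlier methods known to us each give up something.

- Chao's procedure [2] and VarOpt [3] run on streams and satisfy exponential tail bounds [3, 4], and VarOpt samples can be merged. Both violate proportionality when some weights are large, and both depend on the arrival order.
- The designs of Sampford [5] and Tillé [6] do not depend on order, but they are computed from the entire population.
- Weighted sampling without replacement [7, 8] and priority sampling [9] are mergeable and order independent, but their inclusion probabilities are not proportional to the weights.
- Random pairing [10] handles deletions for uniform samples, but lets the sample shrink.

Our method, *History-Independent PPS* (HI-PPS), extends the sampling guarantees of EB-PPS to any sequence of insertions, merges and at most $D$ deletions. The whole distribution of its sample is determined by the surviving items (Theorem 1). It stores at most $2n-1+D$ items. For $D=0$ this is $n-1$ more than EB-PPS, and every one of the extra items is necessary (Theorem 2). With storage close to $n$, even approximate independence of the arrival order is impossible (Theorem 3). Section 5 applies the method to classifier training on sharded data.

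We also improve the running time. The $O(1)$ bound in [1] is amortized, and one arrival can cost $\Theta(n)$. With a $1+\varepsilon$ factor in storage, HI-PPS needs $O(1/\varepsilon)$ time for every update (Theorem 7). A short separate argument makes EB-PPS itself run in $O(1)$ worst-case time (Theorem 8).

Several ingredients are borrowed. Exponential keys come from [7, 8]. The adjusted weights in our output step are those of Des Raj's ordered estimator [11], with an added stopping rule; Cohen and Kaplan [8] give related adjusted weights with an exact total. The final rounding is the pivotal method [12, 13], and its analysis by convexity follows [14]. Keeping the largest items in reserve against deletions is familiar from robust summarization [15]. The term "history independent" comes from data structures [16], although we apply it to the output and not to the memory layout. What we add is the observation that storing the $n-1$ heaviest items makes Des Raj's weights valid probabilities, a deletion rule that costs one stored item per deletion, and the lower bounds.

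## 2. Overview of HI-PPS Sampling

Fix integers $n\ge1$ and $D\ge0$. Each item $x$ has a distinct identifier and a weight $w_x>0$. When we rank items by weight, ties are broken by identifier. For a finite nonempty population $U$, set

$$
W=\sum_{x\in U}w_x,\qquad \rho=\min\Bigl(\frac1{\max_{x\in U}w_x},\frac nW\Bigr),\qquad p_x=\rho w_x,\qquad C=\rho W\le n .
$$

Our first goal is the guarantee of EB-PPS: the sample $S\subseteq U$ should satisfy

$$
\Pr(x\in S)=p_x\ \text{ for all }x\in U,\qquad |S|\in\{\lfloor C\rfloor,\lceil C\rceil\}. \tag{1}
$$

We call a scheme *exact* if (1) holds at all times. Such a sample has the largest expected size of any PPS sample of at most $n$ items, and the smallest size variance for that mean [1, Theorems 2 and 3].

A *history* starts from empty summaries and consists of insertions, at most $D$ deletions in total, and merges. Each item is inserted at most once. A deletion supplies the identifier and weight of a present item. Merged summaries describe disjoint populations and were built with independent randomness. The history does not depend on the scheme's random choices. Our second goal is *history independence*: all histories that end in the same population $U$ should give the same distribution of $S$.

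A scheme *uses $k$ slots* if, with probability 1, each summary holds at most $k$ items between operations. It can output only items that it holds, cannot recover an item it has dropped, and does not know future operations. Our lower bounds allow it unlimited side information, including all past identifiers and weights. Our algorithm keeps only $O(1)$ numbers per slot.

HI-PPS maintains a *sketch* $L=(H,K,W,h)$, where $H$ is a set of items, $K$ is a set of items with real *keys*, and $h\in\{n-1,n,\dots,\infty\}$ is the *depth*. A random sketch is *canonical for $U$* if

- $W$ is the total weight of $U$;
- $H$ consists of the $\min(h,|U|)$ heaviest items of $U$; and
- $K$, with its keys, is distributed as the $\min(n,|U\setminus H|)$ items of smallest key when each $x\in U\setminus H$ receives an independent key $\kappa_x\sim\mathrm{Exp}(w_x)$.

Here $\mathrm{Exp}(w)$ is the exponential distribution of rate $w$. The distribution of a canonical sketch is determined by $U$ and $h$. Section 3 constructs three operations on sketches.

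1. **Union** takes independent canonical sketches of disjoint populations, with depths $h'$ and $h''$. It returns a canonical sketch of their union with depth $\min(h',h'')$.
2. **Delete** takes a canonical sketch of $U$ with finite depth $h\ge n$ and an item $x\in U$. It returns a canonical sketch of $U\setminus\{x\}$ with depth $h-1$.
3. **Output** takes a canonical sketch of $U$ with depth $n-1$. It returns a sample satisfying (1) and inequality (2) below.

```
Algorithm 1: HI-PPS(n, D)
initialize:      L ← (∅, ∅, 0, n−1+D)
insert x:        L ← Union(L, ({x}, ∅, w_x, ∞))
delete x:        L ← Delete(L, x)
merge with L':   L ← Union(L, L')
sample:          return Output(Union(L, (∅, ∅, 0, n−1)))    // L is unchanged
```

Recall that a set function $f$ is *supermodular* if $f(A\cup B)+f(A\cap B)\ge f(A)+f(B)$ for all $A,B$. Let $P$ be a Poisson sample, containing each $x\in U$ independently with probability $p_x$.

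**Theorem 1.** *HI-PPS is exact and history independent, and uses $2n-1+D$ slots. For every supermodular $f:2^U\to\mathbb R$, its sample satisfies*

$$
\mathrm E f(S)\le \mathrm E f(P). \tag{2}
$$

*Proof.* The empty and one-item sketches in Algorithm 1 are canonical. By induction and Theorems 4 and 5, a history with $d\le D$ deletions produces a canonical sketch of its population, with depth between $n-1+D-d$ and $n-1+D$. In particular, the depth is at least $n$ whenever Delete is called, and $|H|+|K|\le 2n-1+D$ always.

The sketch passed to Output is canonical for $U$ with depth exactly $n-1$. Its distribution, and hence that of $S$, therefore depends only on $U$. Theorem 6 gives (1) and (2). ∎

The indicators of $I\subseteq S$ and of $I\cap S=\emptyset$ are supermodular functions of $S$. Thus, for all $I\subseteq U$,

$$
\Pr(I\subseteq S)\le\prod_{x\in I}p_x,\qquad \Pr(I\cap S=\emptyset)\le\prod_{x\in I}(1-p_x).
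$$

The function $\exp(\theta\sum_{x\in S}a_x)$ is also supermodular when $\theta\in\mathbb R$ and all $a_x\ge0$. Such sums therefore obey the Chernoff and Bernstein bounds for independent sampling.

The next two theorems show that the extra storage cannot be avoided. Neither proof uses merges.

**Theorem 2.** *Consider an exact scheme that supports insertions and up to $D$ deletions. If its sample distribution on insertion-only streams does not depend on the arrival order, then it needs at least $2n-1+D$ slots.*

*Proof.* For $n=1$, insert $D+1$ items. Any one of them may be the sole survivor of $D$ deletions, so all must be held.

For $n\ge2$, take $n-1+D$ *heavy* items of weight $n$ and $n^2(n+D)$ *light* items of weight 1. For this population $\rho=n/W$ and $|S|=n$. The expected number of heavy items in $S$ is $(n-1+D)n^2/W<1$. Hence some set $F$ of $n$ light items has $\Pr(S=F)>0$, and by hypothesis this holds for every arrival order.

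Insert the heavy items and $F$, and let $B$ be the set held at that moment. The stream might continue with the remaining light items, so $\Pr(F\subseteq B)>0$.

Alternatively, for any heavy item $x$, the stream might continue by deleting $D$ other heavy items. The surviving weight would be $(n-1)n+n=n^2$, giving $\rho=1/n$ and $p_x=1$. So $B$ contains every heavy item with probability 1. Thus $|B|\ge(n-1+D)+n$ with positive probability. ∎

The event used in this proof can be rare. When storage is close to $n$, however, the dependence on order shows up in almost every sample.

**Theorem 3.** *Let an exact scheme for insertion-only streams use $n+s$ slots, where $s\ge0$. Then some population has two arrival orders whose sample distributions are at total variation distance at least*

$$
1-4\bigl((s+1)^3/n\bigr)^{1/8}.
$$

*Proof.* Put $u=s+1$ and $\eta=(u^3/n)^{1/8}$. We may assume $\eta<1/4$. Set

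$$
d=\lfloor\sqrt{un}\rfloor<n,\qquad j=\lceil u/\eta\rceil,\qquad g=2n^2 .
$$

Since $\sqrt{un}=u^2/\eta^4>256$, we have $\sqrt d\ge0.99\,u/\eta^2$. Also $j\le1.25\,u/\eta$. Hence $j/\sqrt d\le2\eta$, and in particular $j\le d/2$.

Take $n-d$ heavy items of weight $g$ and $2dg$ light items of weight 1. For a set $F$ of $dg$ light items, define $Z_F=d+s-|S\cap F|$, where $S$ is the final sample. Let $\mathcal E_F$ be the event $0\le Z_F<j$.

First consider an order that begins with the heavy items and $F$. This prefix has weight $ng$, so each heavy item has inclusion probability 1 and must be held. At most $d+s$ items of $F$ survive the prefix, and therefore $Z_F\ge0$. At the end of the stream $W=(n+d)g$, so

$$
\mathrm E|S\cap F|=\frac{dn}{n+d}\ge d-\frac{d^2}{n}\ge d-u .
$$

Thus $\mathrm EZ_F\le2u$, and Markov's inequality gives $\Pr(\mathcal E_F)\ge1-2\eta$.

Now fix any reference order, and choose $F$ uniformly at random, independently of the resulting sample $S$. Condition on $S$, and let $M\le n$ be its number of light items. Then $|S\cap F|$ is distributed as the number of marked balls in $M$ draws without replacement from $2dg$ balls, half of them marked. Drawing with replacement repeats a ball with probability at most $n^2/(4dg)=1/(8d)$. So this distribution is within $1/(8d)$ of $\mathrm{Bin}(M,1/2)$ in total variation.

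For $i\ge1$, comparing consecutive values of $M$ shows that $\binom Mi2^{-M}$ is maximized at $M=2i$, where it is at most $(\pi i)^{-1/2}$. The event $\mathcal E_F$ allows $j$ values of $|S\cap F|$, all at least $d/2$. Consequently

$$
\Pr(\mathcal E_F)\le\frac{0.8\,j}{\sqrt d}+\frac1{8d}\le\frac j{\sqrt d}\le2\eta .
$$

Some fixed $F$ therefore has $\Pr(\mathcal E_F)\le2\eta$ under the reference order. Under the order built from that $F$, the same event has probability at least $1-2\eta$. ∎

Both proofs invoke (1) only for populations in which $p_x=nw_x/W$. They therefore apply equally to schemes with the Chao–VarOpt inclusion probabilities.

## 3. Operations on Sketches

We now describe the three operations. Write $\mathrm{Top}(A,h)$ for the $h$ heaviest items of $A$, and $\mathrm{Low}(A)$ for the $n$ items of $A$ with smallest keys. Each returns all of $A$ if $A$ has too few items.

**Union.** An item receives a key when it leaves the heavy set.

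```
Algorithm 2: Union(L', L'')
h ← min(h', h'');   H ← Top(H' ∪ H'', h)
G ← (H' ∪ H'') \ H
give each x in G an independent key κ_x ~ Exp(w_x)
return (H, Low(K' ∪ K'' ∪ G), W' + W'', h)
```

**Theorem 4.** *If $L'$ and $L''$ are independent canonical sketches of disjoint populations $U'$ and $U''$, then Algorithm 2 returns a canonical sketch of $U=U'\cup U''$.*

*Proof.* An item among the $h$ heaviest of $U$ is among the $h$ heaviest of its own part, so $H$ is correct. The set $U\setminus H$ is the disjoint union of $U'\setminus H'$, $U''\setminus H''$ and $G$. Realize $K'$ and $K''$ from independent exponential keys on the first two of these sets. An item outside $K'\cup K''\cup G$ has $n$ smaller keys within its own part. Hence $\mathrm{Low}(U\setminus H)=\mathrm{Low}(K'\cup K''\cup G)$. ∎

**Delete.** Removing an item from $K$ appears to require the item with the next smallest key, which has been discarded. We avoid this by letting the lightest item of $H$ inherit the deleted item's key, rescaled to its own weight. The heir weighs at least as much as the deleted item, so the key does not increase and no gap opens in $K$.

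```
Algorithm 3: Delete(L, x)
if x ∈ H:  return (H \ {x}, K, W − w_x, h − 1)
if x ∉ K:  κ_x ← (largest key in K) + Exp(w_x)
y ← lightest item of H;   κ_y ← κ_x · w_x / w_y
return (H \ {y}, Low((K \ {x}) ∪ {y}), W − w_x, h − 1)
```

**Theorem 5.** *If $L$ is canonical for $U$ with finite depth $h\ge n$ and $x\in U$, then Algorithm 3 returns a canonical sketch of $U\setminus\{x\}$.*

*Proof.* Let $V=U\setminus H$. If $x\in H$, then $H\setminus\{x\}=\mathrm{Top}(U\setminus\{x\},h-1)$ and $V$ is unchanged, which proves the claim.

Suppose $x\in V$. Then $|H|=h\ge1$, and $H\setminus\{y\}$ is the correct new heavy set. Its complement in the new population is $V'=(V\setminus\{x\})\cup\{y\}$.

Realize $K$ from independent exponential keys on all of $V$, and let $\tau$ be the largest key in $K$. Given $K$ and its keys, memorylessness shows that the keys of the items $z\in V\setminus K$ are independent and distributed as $\tau+\mathrm{Exp}(w_z)$. Redrawing $\kappa_x$ in the second line therefore changes neither $K$ nor the joint distribution of the keys on $V$. It follows that $\kappa_y=\kappa_xw_x/w_y$ is $\mathrm{Exp}(w_y)$ and independent of the keys on $V\setminus\{x\}$. So $V'$ carries independent keys with the correct rates.

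It remains to show that $\mathrm{Low}(V')\subseteq(K\setminus\{x\})\cup\{y\}$. This is immediate if $K=V$. Otherwise $|K|=n$, and every item of $V'$ outside this set has key greater than $\tau$. The set itself contains at least $n$ keys that are at most $\tau$. Indeed, if $x\notin K$ it contains $K$, and if $x\in K$ then $\kappa_y\le\kappa_x\le\tau$ because $w_y\ge w_x$. ∎

**Output.** The first phase moves the probability mass of all items outside $H$ onto $K$. The second phase rounds the resulting vector $Y$ to a set. Coordinates of $Y$ that are never assigned are zero, and a coordinate is *fractional* if it lies in $(0,1)$.

```
Algorithm 4: Output(L)                          // depth n−1
ρ ← min(1 / max{w_x : x ∈ H}, n/W)              // ρ ← 1/W if n = 1
Y_x ← ρ·w_x for each x in H
R ← ρ·(W − total weight of H);   λ ← 1
// Phase 1
for z in K by increasing key, while λ > 0:
    if R ≤ 1 then c ← λ else c ← 1/n
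    λ ← λ − c
    Y_z ← c·R + λ·ρ·w_z
    R ← R − ρ·w_z
// Phase 2
put H ∪ K in uniformly random order
while Y has at least two fractional coordinates:
    let x, y be the first two
    α ← min(1 − Y_x, Y_y);   β ← min(Y_x, 1 − Y_y)
    with probability β/(α+β), move α from Y_y to Y_x;
    otherwise, move β from Y_x to Y_y
if a fractional Y_x remains, set it to 1 with probability Y_x, else to 0
return S = {x : Y_x = 1}
```

For intuition, return to the example of the introduction, with $H=\{a,b_1\}$. The other three items have total mass $R=3/2$. In key order they receive the values $5/6$, $2/3$ and $0$. Their order is uniformly random, so each has mean $1/2$, as required.

**Theorem 6.** *If $L$ is canonical for a nonempty population $U$ with depth $n-1$, then Algorithm 4 returns a sample satisfying (1) and (2).*

*Proof.* The algorithm computes the correct $\rho$: for $n\ge2$ the heaviest item is in $H$, and for $n=1$ we have $\rho=1/W$.

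Let $V=U\setminus H$. If $V$ is empty, Phase 1 does nothing and $Y=p$. Otherwise $|H|=n-1$. List $V$ by increasing key as $z_1,z_2,\dots$, and put

$$
V_r=V\setminus\{z_1,\dots,z_{r-1}\},\qquad R_r=\sum_{x\in V_r}p_x .
$$

By memorylessness, given $z_1,\dots,z_{r-1}$, the item $z_r$ equals $x\in V_r$ with probability $p_x/R_r$. Let $c_r$ and $\lambda_r$ be the values of $c$ and $\lambda$ after round $r$, with $\lambda_0=1$. Both are determined by $z_1,\dots,z_{r-1}$.

Each round either lowers $\lambda$ by $1/n$ or sets it to zero. The latter happens whenever $|V_r|=1$, because then $R_r\le1$. So $\lambda$ reaches zero within $\min(n,|V|)=|K|$ rounds.

*Mean and total.* Define $Y^{(r)}\in\mathbb R^U$ to equal $p_x$ on $H$, the assigned values on $z_1,\dots,z_r$, and $\lambda_rp_x$ on $V_{r+1}$. Hold it constant once the loop has ended. Then $Y^{(0)}=p$, and $Y^{(n)}$ is the result of Phase 1.

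For a round $r$ that is executed, let $q_x=p_x/R_r$ on $V_r$ and $q_x=0$ elsewhere. Let $a=c_rR_r$, and let $v$ equal $\lambda_rp$ on $V_r$ and $Y^{(r-1)}$ elsewhere. Writing $e_x$ for a unit vector, we have

$$
Y^{(r-1)}=v+aq,\qquad Y^{(r)}=v+a\,e_{z_r}. \tag{3}
$$

Given $z_1,\dots,z_{r-1}$, the quantities $v,a,q$ are fixed and $z_r$ has distribution $q$. Thus $Y^{(r)}$ is a martingale whose coordinates always sum to $C$.

*Range.* All coordinates are nonnegative, and only that of $z_r$ can increase in round $r$. If $R_r\le1$, its new value is $\lambda_{r-1}R_r\le1$. Otherwise $c_r=1/n$ and $\lambda_r\le(n-1)/n$. Each of the $n-1$ items of $H$ weighs at least as much as $z_r$, so

$$
Y^{(r)}_{z_r}\le\frac{R_1+(n-1)\,p_{z_r}}{n}\le\frac{R_1+\sum_{x\in H}p_x}{n}=\frac Cn\le1 .
$$

Hence $Y^{(r)}\in[0,1]^U$ for all $r$.

*Rounding.* Each pairwise step of Phase 2 stays in $[0,1]^U$, preserves the coordinate sum and the conditional mean, and makes at least one more coordinate integral. The last step preserves the mean and rounds the sum to $\lfloor C\rfloor$ or $\lceil C\rceil$. This proves (1).

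*Comparison with Poisson sampling.* For $\xi\in[0,1]^U$, let $\Phi(\xi)$ be the expectation of $f$ on a Poisson sample with probabilities $\xi$. Then $\Phi$ is affine in each coordinate. For $x\ne y$, the derivative $\partial_x\partial_y\Phi$ is an average of the quantities

$$
f(A\cup\{x,y\})-f(A\cup\{x\})-f(A\cup\{y\})+f(A),\qquad A\subseteq U\setminus\{x,y\},
$$

and so is nonnegative. Therefore, on the cube, $\Phi$ is convex along nonnegative directions and concave along each direction $e_x-e_y$. By (3),

$$
\mathrm E\bigl[\Phi(Y^{(r)})\mid z_1,\dots,z_{r-1}\bigr]=\Phi(v)+a\,q\cdot\nabla\Phi(v)\le\Phi(v+aq)=\Phi(Y^{(r-1)}).
$$

By Jensen's inequality, the pairwise steps of Phase 2 do not increase $\mathrm E\,\Phi(Y)$ either, and the last step leaves it unchanged. Hence $\mathrm Ef(S)\le\Phi(p)=\mathrm Ef(P)$. ∎

The proof uses only that $p\in[0,1]^U$ has sum at most $n$, is proportional to the weights on $V$, and is no smaller on $H$ than on $V$. When $|U|>n$, the VarOpt probabilities $\min(1,tw_x)$, normalized to sum to $n$, have these properties, because at most $n-1$ of them equal 1. The constant $t$ can be computed from $H$ and $W$. So the same sketch also yields a history-independent VarOpt sample, and the user can choose between exact proportionality and full sample size at query time.

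## 4. Algorithmic Runtime

We charge unit time for arithmetic, comparisons, floors, and the generation of a uniform or exponential variate. As in [1], storage holding discarded items may simply be overwritten. Write $m=2n-1+D$.

**Theorem 7.** *HI-PPS has the following implementations, both using $O(m)$ words and producing the same sample distribution.*

1. *With $m$ slots, each insertion or deletion takes $O(\log(m+1))$ worst-case time.*
2. *With $m+2b$ slots, for any integer $1\le b\le m$, the worst-case time is $O(m/b)$ per insertion, $O(1)$ per deletion and $O(m)$ per merge.*

*In both, producing a sample takes $O(m\log(m+1))$ worst-case time, and $O(n)$ expected time when $D=0$.*

*Proof.* For the first implementation, index $H$ by weight, $K$ by key, and both by identifier, using balanced search trees. An insertion or deletion performs $O(1)$ tree operations.

The second uses buffering with background selection, a technique used for priority sampling in [9]. Store the sketch in unordered arrays of pointers. A buffer of $b$ new items is a canonical sketch of infinite depth. Its Union with the main sketch requires two selections, which take $O(m)$ worst-case time [17]. When a buffer fills, spread this work over the next $b$ insertions, which go into a second buffer. This uses $m+2b$ slots and $O(m/b)$ time per insertion.

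A deletion appends its identifier and weight to a log of length at most $D$. A merge first completes all pending work and absorbs the buffers, then calls Union and concatenates the logs. A sample request likewise completes pending work and absorbs the buffers. It then applies the logged deletions to a copy of the sketch's pointers and keys, using search trees. By Theorems 4 and 5, the sketch that reaches Output is again canonical. Output takes $O(n)$ time apart from sorting $K$, which proves the worst-case bounds.

When $D=0$ no trees need to be built, so it remains to avoid the comparison sort. The items $z_r\in K$ with $R_r>1$ form an initial segment of $K$ in key order. Repeated splitting at the median key finds this segment in $O(n)$ time. Phase 1 executes at most one further round, whose item is found by taking a minimum.

Set $\kappa_{z_0}=0$. Given the earlier items and their keys, the gap $(\kappa_{z_r}-\kappa_{z_{r-1}})/\rho$ is exponential with rate $R_r$. If $1<R_r\le n$, it lies outside $[n^{-3},n]$ with probability at most $n^{-2}+e^{-n}$. So with probability $1-O(1/n)$, the integers $\lfloor n^3\kappa_z/\rho\rfloor$ on the segment are distinct and at most $n^5$, and radix sort orders the segment in $O(n)$ time. Failure of either condition is detected in $O(n)$ time, and we then use merge sort. The expected cost is $O(n)$. ∎

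Taking $b=\lceil\varepsilon m/2\rceil$ for $0<\varepsilon\le1$ gives $O(1/\varepsilon)$ worst-case time per update with at most $(1+\varepsilon)m+2$ slots. If deletions and history independence are not needed, then $n$ slots already suffice for constant worst-case time.

**Theorem 8.** *EB-PPS can be implemented with $n$ slots and $O(1)$ worst-case time per item, without changing its sample distribution.*

*Proof.* EB-PPS stores a set $A$ of full items and at most one partial item. Each arrival causes $O(1)$ scalar operations and $O(1)$ operations on $A$ [1, Algorithms 1–3]. These are of three kinds: add an item, extract a uniformly random item, or retain a uniformly random subset of a given size. The implementation in [1] performs the last of these by a partial Fisher–Yates shuffle [18]. We do the shuffling at insertion instead.

Keep $A$ in an array whose order is uniformly random, conditionally on all the sets and scalars computed so far. To add an item, append it and swap it with a uniformly chosen position, possibly its own. To extract an item, take the last one. To retain $k$ items, set the array length to $k$. Each operation takes constant time. A prefix of a uniformly random ordering is a uniformly random subset, and its order is uniform given that subset. So each operation has the required distribution and preserves the invariant. ∎

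## 5. Example Use Case: Cost-Sensitive Classifiers over Sharded Data

Sampling in proportion to misclassification cost reduces cost-sensitive learning to learning under 0-1 loss [19]. This is the application considered in [1]. Suppose now that the training records are spread over many machines, and that up to $D$ of them may later be withdrawn. Let $w_x$ be the cost of misclassifying record $x$. Each machine sends its sketch to a coordinator, which merges the sketches, applies the withdrawals and draws $S$.

Let $\mathcal G$ be a finite family of classifiers. For $g\in\mathcal G$, let $\ell(g)$ be the total cost of the surviving records that $g$ misclassifies, divided by $W$. Let $X_g$ be the number of its errors on $S$. By (1), $\mathrm EX_g=C\ell(g)$. By (2) and Bernstein's inequality, for $0<\varepsilon\le1$,

$$
\Pr\bigl(|X_g/C-\ell(g)|\ge\varepsilon\bigr)\le2e^{-\varepsilon^2C/3}.
$$

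A union bound shows that a classifier $\hat g$ with the fewest errors on $S$ satisfies $\ell(\hat g)\le\min_g\ell(g)+2\varepsilon$ with probability at least $1-2|\mathcal G|e^{-\varepsilon^2C/3}$.

History independence gives a further guarantee for any training procedure applied to the set $S$. The model's distribution is unaffected by the sharding, the scan orders and the merge schedule. It is also exactly what it would have been had the withdrawn records never existed, which is the deletion criterion of Ginart et al. [20]. No shard has to be read again. This guarantee concerns each released model on its own, and not the joint distribution of models released before and after a withdrawal.

## 6. Conclusion

Exact bounded PPS sampling can be made independent of arrival order, merges and up to $D$ deletions, and the storage required is exactly $2n-1+D$ items. The resulting samples obey the Chernoff bounds of independent sampling, and a fixed fraction of extra storage gives constant worst-case update time. We leave two questions open: whether constant update time is possible with exactly $2n-1+D$ slots, and whether about $n^{1/3}$ spare slots suffice for approximate independence of the arrival order.
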